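# How many codewords does the information bottleneck need?

Claude

*Autonomous unpublished manuscript*

---

The information bottleneck method describes the best summary of a signal $X$ for predicting a label $Y$ by self-consistent equations, posed on a codebook whose size must be chosen in advance. We bound the size that is needed. Suppose that $Y$ takes $m\ge3$ values, that $X$ is arbitrary, and that the multiplier $\beta$ is fixed. Then the equations have a solution with $(\log\frac1\varepsilon)^{m-2+o(1)}$ codewords that comes within $\varepsilon$ of the optimum over all encoders. Earlier bounds independent of $X$ are powers of $1/\varepsilon$. The exponent $m-2$, one less than the dimension of the simplex of predictions, is best possible for every $\beta\ge4(m-2)^2$. For finite $X$, an encoder of this size and accuracy can be found in a number of operations polynomial in $|X|$ and $\log\frac1\varepsilon$.

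---

## 1 Introduction

A summary of a signal should be short, and it should still predict what we care about. Tishby, Pereira and Bialek [1] made this precise by asking for the representation $\tilde X$ of $X$ that minimizes
$$\mathcal L=I(X;\tilde X)-\beta I(\tilde X;Y).$$
Their main theorem states that, for a finite signal space and a finite codebook, the minimizer obeys self-consistent equations in which relative entropy plays the role of distortion. They also give an iteration along which the objective converges. Both results take the codebook size as an input, and neither says how far the resulting solution is from the unrestricted optimum.

Consider images labelled by a handful of classes. For an exact solution $|X|+1$ codewords suffice [2]. For the rate-constrained problem this bound is tight when $|X|\ge3$ [3], although not when $|X|=2$ [4]. Since $|X|$ is the number of possible images, we would prefer a bound that depends only on the number $m$ of classes and on the accuracy $\varepsilon$.

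Hirche and Winter [5] obtained such a bound, of order $\varepsilon^{-m}$ up to logarithms, by placing a net on the simplex of predictions. The merging theorem of Kartowsky and Tal [6], applied to the channel from $Y$ to $\tilde X$, improves this to $O(\varepsilon^{-(m-1)/2})$. These bounds are uniform in $\beta$, and the second is optimal when compression is ignored, that is, at $\beta=\infty$ [7]. On the computational side, later solvers such as [8, 9] come with convergence proofs but do not guarantee a global minimum. With unrestricted alphabets the problem is NP-hard [10].

In this paper we show that the power law disappears at every finite $\beta$: a polylogarithmic codebook is enough. We find its exact exponent for all sufficiently large $\beta$, and we give an algorithm that constructs such a codebook.

Several of our tools come from elsewhere. Moment matching is a standard way to approximate mixtures [11, 12], and here it would by itself lead to the exponent $m-1$. We gain a dimension because optimal codewords are zeros of an analytic function, an observation familiar in rate distortion theory [13]. Most of the work goes into making this gain uniform over all sources. For one step we adapt the Weierstrass polydisc argument of Binyamini and Novikov [14, 15]. Our lower bound combines a new family of sources with a low-rank argument in the spirit of Ma, Wu and Yang [12].

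## 2 Codebooks as distributions of predictions

Let $X$ take values in a standard Borel space, with law $p$, and let $Y\in\{1,\dots,m\}$ with $m\ge3$. Put $d=m-1$ and fix $\beta>0$. Logarithms are natural. The positive constants $c,C$ depend only on $m$ and $\beta$, never on the source, and may change from line to line.

Write $\Delta$ for the simplex of distributions of $Y$, $r_0$ for its centre, and $\theta_x=p(\cdot|x)\in\Delta$. An encoder is a Markov kernel from $X$ to a standard Borel space. Each codeword $\tilde x$ makes a prediction $r(\tilde x)=p(\cdot|\tilde x)\in\Delta$. We call the distribution of $r(\tilde X)$ the *prediction law* of the encoder.

### 2.1 The free energy

For $\gamma>0$ define
$$\mathcal F_\gamma=I(X;\tilde X)+\gamma I(X;Y|\tilde X).$$
Since $\mathcal F_\beta=\mathcal L+\beta I(X;Y)$, we may minimize $\mathcal F_\beta$ in place of $\mathcal L$. With the convention $0^0=1$, put
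$$k_\gamma(x,r)=e^{-\gamma D_{KL}[\theta_x|r]}=e^{\gamma H(\theta_x)}\prod_y r_y^{\gamma\theta_x(y)}.$$
This function is continuous in $r$, lies in $[0,1]$, and satisfies $k_\gamma(x,r_0)\ge m^{-\gamma}$. For a probability measure $\mu$ on $\Delta$ let
$$Z_{\gamma,\mu}(x)=\int k_\gamma(x,r)\,\mu(dr),\qquad \Phi_\gamma(\mu)=-\mathbb E\log Z_{\gamma,\mu}(X).$$
The *Gibbs encoder* of $\mu$ sends $x$ to a point of $\Delta$ drawn from $k_\gamma(x,r)\mu(dr)/Z_{\gamma,\mu}(x)$. The self-consistent equations of [1] read
$$p(d\tilde x|x)=\frac{k_\gamma(x,r(\tilde x))}{Z_{\gamma,\mu}(x)}\,p(d\tilde x),\tag{1}$$
where the marginal $p(d\tilde x)$, the predictions $r(\tilde x)$ and their law $\mu$ are those of the encoder itself. We omit the subscript $\gamma$ when $\gamma=\beta$.

### 2.2 Conditions for a global minimum

The following facts are known. They combine the rate distortion form of the bottleneck [16] with the classical optimality conditions for rate distortion and for mixture likelihoods [17, 18].

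**Theorem 1.**

*(a) An encoder with prediction law $\mu$ and finite $\mathcal F_\gamma$ has $\Phi_\gamma(\mu)\le\mathcal F_\gamma$, with equality exactly when (1) holds for almost every $x$. The Gibbs encoder of any $\mu$ with $\Phi_\gamma(\mu)<\infty$ has $\mathcal F_\gamma\le\Phi_\gamma(\mu)$.*

*(b) The minima of $\mathcal F$ and $\Phi$ are attained and have a common value $\mathcal F^*$. Minimizing encoders satisfy (1), and their prediction laws minimize $\Phi$. The corresponding statements hold among encoders with at most $K$ codewords and measures with at most $K$ atoms.*

*(c) Let $\Gamma\subset\Delta$ be compact and contain $r_0$. A measure $\mu$ on $\Gamma$ with $\Phi(\mu)<\infty$ minimizes $\Phi$ among measures on $\Gamma$ if and only if*
$$\chi(r):=\mathbb E\,\frac{k(X,r)}{Z_\mu(X)}\le1\qquad\text{for all } r\in\Gamma.$$
*In that case $\mathbb E[1/Z_\mu]\le m^\beta$, the function $\chi$ is continuous, $\chi=1$ holds $\mu$-almost everywhere, and every $\mu'$ on $\Gamma$ satisfies*
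$$\int(1-\chi)\,d\mu'\le\Phi(\mu')-\Phi(\mu).\tag{2}$$

**Proof.** We have $I(X;Y|\tilde X)=\mathbb E D_{KL}[\theta_X|r(\tilde X)]$. Hence $\mathcal F_\gamma-\Phi_\gamma(\mu)$ is the expected relative entropy of the left side of (1) from the right side. For a Gibbs encoder,
$$\Phi_\gamma(\mu)=\mathbb E D_{KL}[p(d\tilde x|X)\,|\,\mu]+\gamma\,\mathbb E D_{KL}[\theta_X|\tilde X],$$
and the two expectations are at least $I(X;\tilde X)$ and $I(X;Y|\tilde X)$. This proves (a).

By Fatou's lemma $\Phi$ is weakly lower semicontinuous. Both classes of measures in (b) are compact, and $\Phi(\delta_{r_0})<\infty$. So (b) follows from (a).

If $\mu$ is a minimizer and $r\in\Gamma$, then $s^{-1}\log(1-s+s\,k(X,r)/Z_\mu(X))$ has nonpositive mean. It is bounded below for $s\le\frac12$ and increases to $k/Z_\mu-1$ as $s\downarrow0$. Thus $\chi(r)\le1$. Conversely, $-\log t\ge1-t$ gives (2), and with it sufficiency. Taking $r=r_0$ bounds $\mathbb E[1/Z_\mu]$, so $\chi$ is continuous by dominated convergence. Finally, $\int\chi\,d\mu=1$. ∎

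## 3 Accuracy through few codewords: The size of the bottleneck

### 3.1 Self-consistent equations on a small codebook

For $0<\varepsilon<1/100$ let
$$K(\varepsilon)=C\Big(\log\frac1\varepsilon\Big)^{m-2}\Big(\log\log\frac1\varepsilon\Big)^{2m-1}.$$

**Theorem 2.** *For every $m\ge3$ and $\beta>0$, the constant $C$ can be chosen so that the following hold for every source and every such $\varepsilon$.*

*(a) The equations (1) have a solution with at most $K(\varepsilon)$ codewords whose value of $\mathcal L$ is within $\varepsilon$ of the minimum over all encoders.*

*(b) For every optimal encoder $\tilde X$ there is an encoder $\tilde X'$ with at most $K(\varepsilon)$ codewords such that*
$$|I(X;\tilde X')-I(X;\tilde X)|\le\varepsilon,\qquad |I(\tilde X';Y)-I(\tilde X;Y)|\le\varepsilon.$$

No positivity, smoothness or genericity of the source is assumed. The proof rests on one lemma, which we establish in Section 3.2.

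Fix a minimizer $\mu$ of $\Phi$, with its function $\chi$, and a large number $L$. To *clip* $r\in\Delta$, raise every coordinate below $e^{-L}\max_y r_y$ to that value and renormalize. The result $r^+$ satisfies $r^+\ge r/(1+de^{-L})$ coordinatewise, so
$$k_\gamma(x,r^+)\ge k_\gamma(x,r)-Ce^{-L}\qquad(0<\gamma\le2\beta).\tag{3}$$
Define the compact set
$$S_L=\{r^+:\ r\in\Delta,\ 1-\chi(r)\le e^{-L^2}\}.$$

**Lemma 3.** *For $L\ge C$ and $0<\gamma\le2\beta$ there is a subspace $V_\gamma\subset L^2(p)$, of dimension at most*
$$D_L=CL^{d-1}(\log L)^{2d+1},$$
*such that $k_\gamma(\cdot,r)$ is within $Ce^{-L}$ of $V_\gamma$ for every $r\in S_L$.*

**Proof of Theorem 2.** We first convert errors in $Z$ into errors in $\Phi$. Given $\mu'$ and $s>0$, put $\mu''=(\mu'+s\delta_{r_0})/(1+s)$. Then $Z_{\gamma,\mu''}\ge(Z_{\gamma,\mu'}+sm^{-\gamma})/(1+s)$. For any measure $\mu_1$, the inequality $\log t\le t-1$ therefore gives
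$$\Phi_\gamma(\mu'')\le\Phi_\gamma(\mu_1)+s+\frac{m^\gamma}{s}\,\mathbb E\,(Z_{\gamma,\mu_1}-Z_{\gamma,\mu'})_+ .\tag{4}$$

Let $\mu$ be the prediction law of an optimal encoder. Its image $\mu^+$ under clipping is carried by $S_L$. Put $\delta=e^{-L/4}$ and let $\gamma$ range over $\beta-\delta,\ \beta,\ \beta+\delta$.

The orthogonal projection of $k_\gamma(\cdot,r)$ onto $V_\gamma$ is continuous in $r$. By Carathéodory's theorem, some $\mu'$ on $S_L$ with at most $3D_L+1$ atoms gives the three projections the same means as $\mu^+$ does. Lemma 3 and (3) yield
$$\mathbb E(Z_{\gamma,\mu}-Z_{\gamma,\mu'})_+\le Ce^{-L}.$$
Applying (4) with $s=\delta^2$, we obtain a measure $\mu''$ with at most $3D_L+2$ atoms such that
$$\Phi_\gamma(\mu'')\le\Phi_\gamma(\mu)+C\delta^2\tag{5}$$
for all three values of $\gamma$. Take $L=4\log(1/\varepsilon)+C$. Part (a) follows from (5) at $\gamma=\beta$ and Theorem 1(b).

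For (b), write $R=I(X;\tilde X)$ and $J=I(X;Y|\tilde X)$. Let $R_\pm,J_\pm$ be the same quantities for the Gibbs encoders of $\mu''$ at $\beta\pm\delta$. Theorem 1(a), inequality (5) and optimality give
$$R_\pm+(\beta\pm\delta)J_\pm\le R+(\beta\pm\delta)J+C\delta^2,\qquad R_\pm+\beta J_\pm\ge R+\beta J.$$
Subtracting, we find $J_+\le J+C\delta$ and $J_-\ge J-C\delta$. Since $J,J_\pm\in[0,\log m]$, both values $R_\pm+\beta J_\pm$ are within $C\delta$ of $R+\beta J$.

Now choose between the two encoders by an independent coin, and record its outcome in the codeword. This averages both coordinates. For a suitable bias the result has $|J'-J|\le C\delta$, and hence $|R'-R|\le C\delta$. Since $I(\tilde X;Y)=I(X;Y)-J$, this proves (b). ∎

**Comments:**

1. The best encoder with $K$ codewords is within $\exp(-K^{1/(m-2)-o(1)})$ of the optimum, uniformly over sources. The bound that follows from [6] is $O(K^{-2/(m-1)})$. By [7], our constants must depend on $\beta$.
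2. In (b) the rate can be kept at most $R$, as in the formulation of [5]. If $R'>R$, use $\tilde X'$ with probability $R/R'$ and one extra constant codeword otherwise. Because $I(\tilde X';Y)\le R'$, this loses at most another $\varepsilon$ of relevant information.

### 3.2 The surface of optimal predictions

By symmetry among the labels, it suffices to prove Lemma 3 for those $r$ whose largest coordinate is $r_m$. The $m$ resulting subspaces can then be added.

In the coordinates $u_i=\log(r_i/r_m)$, the clipped points lie in the cube $Q=[-L,0]^d$. Put
$$\omega(u)=1+\sum_{i=1}^d e^{u_i},\qquad a(x)=\beta\,(\theta_x(1),\dots,\theta_x(d)),\qquad \mathcal A=\{a\in\mathbb R_+^d:|a|_1\le\beta\}.$$
Then
$$k_\gamma(x,r)=e^{\gamma H(\theta_x)}\,\omega(u)^{-\gamma}\,e^{(\gamma/\beta)\,a(x)\cdot u}.\tag{6}$$
Let $\nu$ be the image on $\mathcal A$ of the measure $e^{\beta H(\theta_x)}Z_\mu(x)^{-1}p(dx)$ under $x\mapsto a(x)$. Theorem 1(c) says that
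$$g(u):=\omega(u)^\beta-\int e^{a\cdot u}\,\nu(da)=\omega(u)^\beta\,(1-\chi(r))\ge0\qquad(u\in\mathbb R^d).\tag{7}$$
The measure $\nu$ dominates the law of $a(X)$. Its mass is at most $m^\beta$, because $g(0)\ge0$.

We work in the complex neighbourhood
$$\Omega=\bigcup_{u\in Q}\{z\in\mathbb C^d:\ |z_i-u_i|<\kappa(1+|u_i|)\text{ for all }i\},$$
where $\kappa<\frac12$ is a small constant. For $z\in\Omega$ we have $\operatorname{Re}z\in\Omega$, $\operatorname{Re}z_i\le\kappa$ and $|z|\le CL$. If $\operatorname{Re}e^{z_i}<0$, then $1+|u_i|>\pi/(2\kappa)$, which for small $\kappa$ forces $|e^{z_i}|\le1/(2d)$. Hence $\operatorname{Re}\omega\ge\frac12$ on $\Omega$. So $g$ and the functions (6) extend holomorphically to $\Omega$, and the latter are bounded there by $C$.

The function $g$ may be extremely small, because $\nu$ can nearly cancel the terms of $\omega^\beta$. The next lemma uses the positivity of both $\nu$ and $g$ to find its local size up to powers of $L$. Let $n=\lfloor\beta\rfloor$ and $\Lambda=\{j\in\mathbb Z_+^d:|j|_1\le n\}$.

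**Lemma 4.** *For $L\ge3$ there are numbers $A_j\ge0$, indexed by $j\in\mathbb Z_+^d$ with $|j|_1\le n+1$, such that $M(u)=\max_jA_je^{j\cdot u}$ satisfies:*

*(i) $|g(z)|\le CL^2M(\operatorname{Re}z)$ on $\Omega$;*

*(ii) $\max_{|z-u|\le\rho}|g(z)|\ge c_\rho L^{-3}M(u)$ for $u\in Q$ and $0<\rho<\kappa$, where $c_\rho>0$ depends only on $\rho,m,\beta$;*

*(iii) $\int\operatorname{dist}(a,\Lambda)^2\,d\nu\le CL^2M(0)$.*

**Proof.** Expand $\omega^\beta$ to order $n$ in $\omega-1$:
$$\omega(z)^\beta=\sum_{j\in\Lambda}b_je^{j\cdot z}+R_n(z).$$
If $\beta$ is an integer then $R_n=0$. Otherwise $|R_n(z)|\le C\max_ie^{(n+1)\operatorname{Re}z_i}$ on $\Omega$, since $\omega$ stays in a fixed compact subset of the right half plane. In the noninteger case set $A_j=1$ when $j$ is $n+1$ times a coordinate vector. All other $A_j$ with $|j|_1=n+1$ are zero.

For $j\in\Lambda$ let $U_j$ be the ball of radius $1/L$ about $j$, and put
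$$\phi_j(z)=b_j-\int_{U_j}e^{(a-j)\cdot z}d\nu,\qquad s_j=\int_{U_j}|a-j|^2d\nu,\qquad A_j=|\phi_j(0)|+|\nabla\phi_j(0)|+s_j .$$
For $|z|\le CL$ the second derivatives of $\phi_j$ are $O(s_j)$, so
$$\phi_j(z)=\phi_j(0)+\nabla\phi_j(0)\cdot z+O(L^2s_j),\qquad\nabla\phi_j(z)=\nabla\phi_j(0)+O(Ls_j).\tag{8}$$

We have
$$g=\sum_{j\in\Lambda}e^{j\cdot z}\phi_j+R_n-h,$$
where $h(z)$ is the integral of $e^{a\cdot z}d\nu$ outside all the $U_j$. The terms other than $h$ are $O(L^2M(\operatorname{Re}z))$. Since $g(\operatorname{Re}z)\ge0$, it follows that
$$|h(z)|\le h(\operatorname{Re}z)\le CL^2M(\operatorname{Re}z).$$
This proves (i). The integral in (iii) is at most $\sum_js_j+Ch(0)$, which proves (iii).

In proving (ii) we let constants depend on $\rho$. Put $\sigma=\sum_jb_j\delta_j-\nu$, so that $g-R_n=\int e^{a\cdot z}d\sigma$. Let $w_0$ and $w$ be the maxima of $|g-R_n|$ and $|g|$ on $|z-u|\le\rho$. For each fixed polynomial $P$, Cauchy's estimates give
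$$\Big|\int P(a)e^{a\cdot u}d\sigma\Big|\le Cw_0.$$
The polynomial $\prod_{j\in\Lambda}|a-j|^2$ vanishes on $\Lambda$ and is at least $c\operatorname{dist}(a,\Lambda)^2$. Therefore
$$\int\operatorname{dist}(a,\Lambda)^2e^{a\cdot u}d\nu\le Cw_0,\qquad\text{and so}\qquad s_je^{j\cdot u}\le Cw_0.\tag{9}$$

Next let $\ell(a)$ be $1$ or $a_i-j_i$. Choose a fixed polynomial $P$ with the same value and gradient as $\ell$ at $j$, and with zero value and gradient at the other points of $\Lambda$. On $\mathcal A$ we have
$$|P-\ell\,\mathbf 1_{U_j}|\le CL^2\operatorname{dist}(a,\Lambda)^2 .$$
Inside the balls this is Taylor's theorem, and outside them the distance is at least $1/L$. Integrating against $e^{a\cdot u}d\sigma$ and using (9) gives
$$e^{j\cdot u}(|\phi_j(u)|+|\nabla\phi_j(u)|)\le CL^2w_0.$$
By (8) and (9), $A_je^{j\cdot u}\le CL^3w_0$ for all $j\in\Lambda$. This proves (ii) for integer $\beta$.

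For noninteger $\beta$ it remains to show that $e^{(n+1)u_i}\le Cw$ for each $i$, since this also gives $w_0\le Cw$. As a function of its $i$th coordinate, $g$ has the form
$$g_1(\zeta)=(s+e^\zeta)^\beta-\int_{[0,\beta]} e^{a\zeta}\,\nu'(da),$$
where $1\le s\le d$ and $\nu'$ is positive with mass at most $m^\beta$. The polynomial $P(a)=(a-\beta)\prod_{l=0}^n(a-l)^2$ is nonpositive on $[0,\beta]$. For a large constant $C_0$ and real $\zeta\le-C_0$ we therefore have
$$P\Big(\frac{d}{d\zeta}\Big)g_1(\zeta)\ge\sum_{l>n}\binom\beta lP(l)\,s^{\beta-l}e^{l\zeta}\ge c\,e^{(n+1)\zeta},$$
because $\binom\beta{n+1}P(n+1)>0$. Cauchy's estimates now settle the case $u_i\le-C_0$.

When $-C_0\le u_i\le0$, the parameters $(s,\nu',u_i)$ range over a compact set, with the weak topology on measures. The maximum of $|g_1|$ on $|\zeta-u_i|\le\rho$ is continuous in these parameters. It is never zero, since $(s+e^\zeta)^\beta$ has a branch point while the integral is entire. Hence $w\ge c$. ∎

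We next cover $Q$ by a few ellipsoids, on each of which one term controls $M$.

**Lemma 5.** *Suppose $M(0)>0$. Then $Q$ is covered by the images of the real unit ball under at most $C(\log L)^d$ maps $\xi\mapsto u+B\xi$, where $u\in Q$ and $B$ is a real matrix with $\|B^{-1}\|\le C$. If $j$ attains the maximum in $M(u)$, then for every complex $\xi$ with $|\xi|<20$ the point $z=u+B\xi$ satisfies*
$$z\in\Omega,\qquad M(\operatorname{Re}z)\le e\,A_j|e^{j\cdot z}|.$$

**Proof.** Consider the following boundedly many affine functions $\ell$: the coordinates $u_i$, and the functions $\log(A_{j'}/A_j)+(j'-j)\cdot u$ for distinct $j,j'$ with $A_jA_{j'}>0$. Define norms on $\mathbb C^d$ by
$$\|v\|_u^2=\sum_\ell\frac{|\nabla\ell\cdot v|^2}{(1+|\ell(u)|)^2}\le C|v|^2 .$$

Cut $Q$ by the hyperplanes $\ell=\pm(2^l-1)$, $l=0,1,\dots$. Each $\ell$ varies by at most $CL$ on $Q$, so only $O(\log L)$ hyperplanes meet $Q$. They produce $O((\log L)^d)$ cells.

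On a cell each $\ell$ has constant sign, and $1+|\ell|$ stays in one interval $[2^l,2^{l+1}]$. The norms belonging to its points thus agree within a factor $2$, and the cell has bounded diameter in each of them. It is therefore covered by boundedly many balls $\|u'-u\|_u\le\kappa/20$ with centres $u$ in the cell.

For each centre choose a real $B$ with $\|B\xi\|_u=\kappa|\xi|/20$. Then $\|B^{-1}\|\le C$, and $|\xi|<20$ implies
$$|\ell(z)-\ell(u)|<\kappa(1+|\ell(u)|)$$
for every $\ell$. For the coordinates this says that $z\in\Omega$. For a function comparing $j'$ with the maximizer $j$ we have $\ell(u)\le0$, and so $\ell(\operatorname{Re}z)\le\kappa<1$. ∎

The last ingredient removes one dimension. The method of finding a large circle away from the zeros follows [14] and [15, Section 3]. We use Lelong's inequality [19]: if $G\not\equiv0$ is holomorphic on a ball of radius $\eta$ in $\mathbb C^d$ and vanishes at its centre, then the Laplacian of $\log|G|$ gives that ball mass at least $c_d\eta^{2d-2}$.

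**Lemma 6.** *Let $N\ge2$ and $L\ge\max(N^2,C)$. Let $G$ be holomorphic on $\{|\xi|<20\}\subset\mathbb C^d$, with $|G|\le1$ and $\max_{|\xi|\le1}|G|\ge e^{-N}$. Put*
$$S=\{\xi\in\mathbb R^d:|\xi|\le1,\ |G(\xi)|\le e^{-10NL}\}.$$
*There are at most $CN^{d+1}L^{d-1}$ functions $\psi_l$ on $S$, and bounded linear functionals $\alpha_l$, such that every bounded holomorphic $f$ on $\{|\xi|<20\}$ satisfies*
$$\Big|f-\sum_l\alpha_l(f)\psi_l\Big|\le Ce^{-L}\|f\|_\infty\quad\text{on }S.$$

**Proof.** Assume $\|f\|_\infty\le1$.

*Every $\xi\in S$ is within $e^{-L}$ of a complex zero of $G$.* By the three circles theorem, the maximum of $\log|G|$ on the ball of radius $s$ about $\xi$ is convex in $\log s$. It is at least $-N$ at $s=2$ and at most $0$ at $s=4$. So it is at least $-N\log_2(4/s)$ for $s\le2$.

Hence some $z$ with $|z-\xi|\le e^{-L}/2$ has $-\log|G(z)|\le3NL$. If there were no zero within $e^{-L}$ of $\xi$, Harnack's inequality on the complex line through $\xi$ and $z$ would give $-\log|G(\xi)|\le9NL$. This contradicts $\xi\in S$.

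*There is a circle that avoids the zeros.* The mean value inequality gives
$$\int_{|z|<6}\big|\log|G|\big|\le CN.$$
Testing against a smooth cutoff shows that the Laplacian of $\log|G|$ has mass at most $CN$ on $|z|<5$. Let $\eta\le\frac15$. By Lelong's inequality, an $\eta$-separated set of zeros in $|z|\le3$ has at most $CN\eta^{2-2d}$ points. The part of $|z|\le2$ within $5\eta$ of a zero thus has volume at most $CN\eta^2$.

Fix a real $\xi_0$ with $|\xi_0|\le1$, and draw $v\in\mathbb C^d$ uniformly from $\frac12\le|v|\le1$. If the circle $\{\xi_0+e^{it}v\}$ comes within $4\eta$ of a zero, then an arc of parameter length $2\eta$ is within $5\eta$ of it. By rotation invariance and Fubini's theorem, this has probability at most $CN\eta$. Take $\eta=c/N$, so that the probability is at most $\frac13$.

Markov's inequality gives $\log|G(\xi_0+v)|\ge-CN$ with probability at least $\frac23$. Fix a $v$ that satisfies this bound and whose circle stays more than $4\eta$ from the zeros. Jensen's formula on $|\zeta-1|\le4$ shows that $G(\xi_0+\zeta v)$ has $q\le CN$ zeros in $|\zeta|<1$.

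*Interpolation at the zeros.* Use coordinates $z=\xi_0+\zeta v+w$ with $w\perp v$. There are no zeros with $|w|\le2\eta$ and $1-\eta\le|\zeta|\le1$. For each such $w$ there are therefore exactly $q$ zeros in $|\zeta|<1$, counted with multiplicity. They are the roots of a monic polynomial $W(\zeta,w)$, whose coefficients are holomorphic in $w$ by the argument principle. Set
$$\tilde f(\zeta,w)=\frac1{2\pi i}\oint_{|\zeta'|=1}\frac{f(\zeta',w)}{\zeta'-\zeta}\Big(1-\frac{W(\zeta,w)}{W(\zeta',w)}\Big)d\zeta'.$$
This function is a polynomial of degree less than $q$ in $\zeta$, is holomorphic in $w$, and equals $f$ at the zeros. For $|\zeta|\le\frac12$ and $|w|\le2\eta$,
$$|\tilde f|\le2\big(1+(2/\eta)^q\big)\le e^{CN\log N}\le e^{CL}.$$

If $|z-\xi_0|\le\eta$, then $|w|\le\eta$ and $|\zeta|\le\frac12$. There the Taylor series of $\tilde f$ in $w$ can be truncated at degree $O(L)$ with error at most $e^{-L}$. Since $w$ has $d-1$ coordinates, the truncation has at most $CNL^{d-1}$ coefficients. Each is a bounded linear functional of $f$.

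Finally, cover the real unit ball by $CN^d$ balls of radius $\eta/2$ with centres $\xi_0$. Assign to each $\xi\in S$ one such ball containing it, and a zero $z(\xi)$ within distance $e^{-L}\le\eta/2$. Then $|f(\xi)-f(z(\xi))|\le Ce^{-L}$, and we evaluate the corresponding truncation at $z(\xi)$. ∎

**Proof of Lemma 3.** Suppose first that $M(0)<e^{-3L}$. Let $j(x)$ be the point of $\Lambda$ nearest to $a(x)$, with ties broken in a fixed order. Lemma 4(iii) gives
$$\mathbb E|a(X)-j(X)|^2\le CL^2e^{-3L}.$$
For $u\in Q$, replacing $a(x)$ by $j(x)$ in (6) changes the value by at most $CL|a(x)-j(x)|$. So the span of the $|\Lambda|$ functions $e^{\gamma H(\theta_x)}\mathbf 1\{j(x)=j\}$ suffices.

Otherwise $M\ge e^{-(n+4)L}$ on $Q$. In each chart $z=u+B\xi$ of Lemma 5 put
$$G(\xi)=\frac{g(z)}{C_1L^2A_je^{j\cdot z}}.$$
For a suitable constant $C_1$, Lemma 4(i) gives $|G|\le1$. Since $\|B^{-1}\|\le C$, Lemma 4(ii) with a fixed $\rho$ gives $\max_{|\xi|\le1}|G|\ge cL^{-5}$. Thus Lemma 6 applies with $N=6\log L$.

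The points of $S_L$ in this chart are of two kinds.

- A point unchanged by clipping has $0\le g\le m^\beta e^{-L^2}$, by (7). There $|G|\le e^{-L^2+CL}\le e^{-10NL}$, so we apply Lemma 6 to the functions (6).
- Any other point lies on one of the $d$ faces $u_i=-L$. There we use the Taylor polynomial of (6) in $\xi$ of degree $\lceil L\rceil$. Its error is at most $Ce^{-L}$, and its restriction to a hyperplane has $O(L^{d-1})$ coefficients.

In both cases $k_\gamma(\cdot,r)$ is uniformly within $Ce^{-L}$ of a linear combination of the coefficients, viewed as functions of $x$. These coefficients are continuous in $\theta_x$ and so belong to $L^2(p)$. Let $V_\gamma$ be the span of their real and imaginary parts over all charts. Its dimension is at most $C(\log L)^dN^{d+1}L^{d-1}\le D_L$. ∎

### 3.3 An algorithm for the global minimum

The iteration of [1] can stop at a solution of (1) that is not optimal. Lemma 3 leads to a procedure with a global guarantee and a small output. We count arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$ on real numbers.

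**Theorem 7.** *Fix $m\ge3$ and $\beta>0$. There is an algorithm that, given a finite source and $\varepsilon$, returns an encoder with at most $K(\varepsilon)$ codewords and $\mathcal F\le\mathcal F^*+\varepsilon$. Its number of operations is polynomial in $|X|$ and $\log(1/\varepsilon)$.*

We use two standard tools. One is the generation of constraints by the ellipsoid method [20]. The other is that, in a fixed number of variables, the solvability of a fixed number of real polynomial inequalities can be decided in a number of operations polynomial in their degree [21].

**Proof.** Write $n_X=|X|$. We may assume that $n_X\ge2$ and that $p(x)>0$ for all $x$. Let $\delta\le\frac12$.

*Searching for a prediction.* Given $w\in[0,m^\beta]^{n_X}$, we can maximize $\langle w,k_r\rangle=\sum_xw_xk(x,r)$ over $r\in\Delta$ to accuracy $\delta$, as follows. By (3), clipping at level $L'=\log(n_X/\delta)+C$ costs at most $\delta/4$. On each of the $m$ cubes $[-L',0]^d$, the function is holomorphic and bounded by $Cn_X$ within distance $\kappa$ of the cube.

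Divide each cube into $O(L'^d)$ cubes of small constant side. On each of these, a Taylor polynomial of degree $O(L')$, computed by power series arithmetic, has error at most $\delta/8$. We maximize it with the decision procedure, bisecting first the value and then the cube. The original function has gradient at most $Cn_X$, so $O(L')$ bisections suffice.

*Generating a codebook.* Let $\Psi(w)=\sum_xp(x)\log(w_x/p(x))$. Start with $\Gamma=\{r_0\}$ and a ball containing the box $[0,m^\beta]^{n_X}$. At each centre $w$ of the ellipsoid method, make one of three cuts through $w$.

1. If $w$ is not interior to the box, keep a coordinate half-space containing the box.
2. Otherwise run the search. If it returns $r$ with $\langle w,k_r\rangle>1$, add $r$ to $\Gamma$ and keep $\{w':\langle w'-w,k_r\rangle\le0\}$.
3. In the remaining case keep $\{w':\langle\nabla\Psi(w),w'-w\rangle\ge0\}$.

In the third case $\langle w,k_r\rangle\le1+\delta$ for every $r$. Jensen's inequality then gives
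$$\Psi(w)-\mathcal F^*\le\log\sum_xw_xZ_\mu(x)\le\delta.$$
By concavity, every point of the box discarded by such a cut has $\Psi\le\mathcal F^*+\delta$.

Stop when the volume falls below $(\delta/n_X)^{n_X}$, which takes $O(n_X^2\log(n_X/\delta))$ steps. Let $\mu_\Gamma$ minimize $\Phi$ on the final $\Gamma$, and put $w^\Gamma_x=p(x)/Z_{\mu_\Gamma}(x)$. By Theorem 1(c), the cube
$$(1-\delta)w^\Gamma+[0,\delta/n_X]^{n_X}$$
lies in the box and survives all cuts of the first two kinds. So one of its points is discarded by a cut of the third kind. On this cube $\Psi\ge\Phi(\mu_\Gamma)+\log(1-\delta)$. Hence $\Phi(\mu_\Gamma)\le\mathcal F^*+3\delta$.

Now minimize the convex function $\Phi$ over weights on $\Gamma$ that give $r_0$ weight at least $\delta$. This restriction costs at most $2\delta$ and keeps $\Phi$ in $[0,\log(m^\beta/\delta)]$. In polynomially many operations, the ellipsoid method returns $\mu_1$ with $\Phi(\mu_1)\le\mathcal F^*+6\delta$.

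*Pruning the codebook.* Take $L=4\log(1/\varepsilon)+C$ and $\delta=(n_Xe^{L^2})^{-C}$, so that $6\delta|\Gamma|e^L\le e^{-L^2}$. Delete the atoms of $\mu_1$ with weight below $e^{-L}/|\Gamma|$. By (2), the others have $1-\chi\le e^{-L^2}$. Clip them, obtaining points $r_l\in S_L$ with weights $\lambda_l$.

By Lemma 3, some subspace $V\subset L^2(p)$ of dimension at most $D_L$ has
$$\sum_l\lambda_l\operatorname{dist}(k_{r_l},V)^2\le Ce^{-2L}.$$
The best such subspace is spanned by leading eigenvectors of $\sum_l\lambda_l\,k_{r_l}\otimes k_{r_l}$, an operator of trace at most $1$. Approximate diagonalization, for instance by Jacobi's method, finds a $V$ satisfying this bound with a larger constant, in a number of operations polynomial in $n_X$ and $L$.

Delete the atoms farther than $e^{-L/2}$ from $V$. Their total weight is at most $Ce^{-L}$. Renormalize, and use Gaussian elimination to reduce to at most $D_L+1$ atoms while preserving the mean projection onto $V$. The resulting $\mu'$ satisfies $\mathbb E(Z_{\mu_1}-Z_{\mu'})_+\le Ce^{-L/2}$. Apply (4) with $s=e^{-L/4}$ and return the Gibbs encoder of $\mu''$. ∎

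By Theorem 1(a), the iteration of [1], started from this encoder, stays within $\varepsilon$ of the global minimum.

### 3.4 Sources that need large codebooks

The surface of Section 3.2 can be filled with codewords that are all needed.

**Theorem 8.** *Let $m\ge3$ and $\beta\ge4(m-2)^2$. For every sufficiently small $\varepsilon$ there is a finite source with $m$ labels on which every encoder with $\mathcal F\le\mathcal F^*+\varepsilon$ has at least*
$$c\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{m-2}$$
*codewords. If $\beta$ is an integer, a single source with $X\in\mathbb R^{m-1}$ has this property for all small $\varepsilon$.*

**Proof.** Put $b=m-2=d-1$ and $n_0=4b^2$. For $t\in(0,\infty)^d$ write $t^a=\prod_it_i^{a_i}$. We first build a function resembling (7) and then a source to go with it.

*A square of the right form.* Let $\pi_0$ and $\pi_1$ be the uniform probability measures on $\{0,\dots,2b\}^b\times\{0\}$ and $[0,2b]^b\times\{0\}$. Put $P_i(t)=\int t^a\,d\pi_i$ and
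$$f(t)=t_d+P_0(t)-1.1\,P_1(t).$$

In one coordinate, on an interval $(l,l+1)$ with $0\le l<2b$, the density of $\pi_1*\pi_1$ is at most $(l+1)/(2b)^2$. That of $\pi_0*\pi_1$ equals $(l+1)/(2b(2b+1))$. Both are symmetric about $2b$. Consequently
$$\pi_1*\pi_1\le\Big(1+\frac1{2b}\Big)^b\pi_0*\pi_1\le\sqrt e\;\pi_0*\pi_1 .$$
Since $1.1\sqrt e<2$, we can write
$$f^2=(t_d+P_0)^2-2.2\,t_dP_1-1.1\,(2P_0P_1-1.1P_1^2)=(t_d+P_0)^2-\int t^a\,d\nu_0$$
with a positive measure $\nu_0$. This measure is carried by $|a|_1\le n_0$, and it dominates $c$ times $b$-dimensional Lebesgue measure on $(0,1)^b\times\{0\}$. The polynomial $(t_d+P_0)^2$ has degree $n_0$.

Let $T(t)$ be the Taylor polynomial of $(1+|t|_1)^\beta$ of degree $n_0$. Since $\beta\ge n_0$, all its coefficients are positive. By Lagrange's formula the remainder is nonnegative, and it is $O(|t|_1^{n_0+1})$ for bounded $t$. For a small constant $c_0$ and any $0<\tau\le1$, it follows that
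$$T(t)-c_0\tau^{n_0}f(t/\tau)^2=\int t^a\,d\nu_\tau\tag{10}$$
for a positive measure $\nu_\tau$ on $\mathcal A$. On $(0,1)^b\times\{0\}$ it satisfies $\nu_\tau\ge c\,\tau^{n_0-|a|_1}da$.

For $r\in\Delta$ write $r^{[a]}=r_m^{\beta-|a|_1}\prod_{i\le d}r_i^{a_i}$. Dividing (10) by $(1+|t|_1)^\beta$, and using continuity at the boundary, gives
$$\int r^{[a]}\,d\nu_\tau\le1\qquad(r\in\Delta).\tag{11}$$

*The source.* Draw $v$ uniformly from $[-\eta,\eta]^b$. Put $s_i=e^{v_i}$ for $i\le b$ and $s_d=1.1P_1(s)-P_0(s)$, noting that $P_0$ and $P_1$ do not involve the last coordinate. For a small constant $\eta<1$ we have $s_d>0$, and by construction $f(s)=0$.

Let $\mu$ now denote the law of $r=(\tau s,1)/(1+\tau|s|_1)$, and put $z(a)=\int r^{[a]}d\mu>0$. By (10) and (11),
$$w:=\int z\,d\nu_\tau\in[1-C\tau^{n_0+1},1].$$
Let $X\in\mathcal A$ have law $z\,\nu_\tau/w$, and let $\theta_a=(a,\beta-|a|_1)/\beta$.

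For any other measure $\mu'$ define $z'$ in the same way. Then $\mathbb E[z'/z]\le1/w$, by (11). Using $-\log t\ge(1-t)+(1-\sqrt t)^2$, we find for small $\tau$ that
$$\Phi(\mu')-\Phi(\mu)=-\mathbb E\log\frac{z'}z\ge c\,\tau^{n_0}\Theta-C\tau^{n_0+1}.\tag{12}$$
Here
$$\Theta=\int_{(0,1)^b}\big(\sqrt{\hat z}-\sqrt{\hat z'}\big)^2da,\qquad\hat z(a)=\tau^{-|a|_1}z(a,0)=\mathbb E_v\frac{e^{a\cdot v}}{(1+\tau|s|_1)^\beta},$$
and $\hat z'(a)=\tau^{-|a|_1}z'(a,0)$.

*Few atoms cannot reproduce $\hat z$.* Suppose that $\mu'$ has fewer than $N^b$ atoms, where $N\ge2$ is an integer. We claim that $\Theta\ge N^{-C_1N}$, uniformly in $\tau$. We may assume $\Theta\le1$. Since $\hat z$ is bounded, the Cauchy–Schwarz inequality gives $\|\hat z-\hat z'\|_1\le C\sqrt\Theta$.

On $(0,1)^b$, each atom contributes to $\hat z'$ either zero or a multiple of an exponential $e^{a\cdot v_l}$. Divide $(0,\frac12)^b$ into $N^b$ equal cubes. By counting dimensions, there is a real function $\varphi$, constant on each cube and with $\|\varphi\|_2=1$, whose transform
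$$\hat\varphi(v)=\int\varphi(a)e^{a\cdot v}da$$
vanishes at every $v_l$. Young's inequality then gives
$$c\int_{[-\eta,\eta]^b}\hat\varphi^2\,dv\le\iint\varphi(a)\varphi(a')\,(\hat z-\hat z')(a+a')\,da\,da'\le C\sqrt\Theta .$$

In the variables $y_i=e^{v_i/(2N)}$,
$$\hat\varphi(v)=P(y)\prod_{i=1}^b\frac{y_i-1}{v_i}.$$
The product is at least $(c/N)^b$. The polynomial $P$ has degree less than $N$ in each variable. Its coefficients are the values of $\varphi$, so one of them has modulus at least $1$.

The range of $y$ contains the cube $|y_i-1|\le\eta/(4N)$. The orthonormal product Legendre polynomials on this cube, of degree less than $N$ in each variable, have monomial coefficients of modulus at most $N^{CN}$. Expanding $P$ in them shows that its $L^2$ norm on the cube is at least $N^{-CN}$. Since $dv\ge dy$, the claim follows.

Choose $\tau=cN^{-C_1N}$ with $c$ small. Then (12) gives $\Phi(\mu')\ge\Phi(\mu)+N^{-C_2N}$. This gap is at least $2\varepsilon$ for
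$$N=\left\lfloor\frac{c\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right\rfloor.$$
By Theorem 1, every encoder with fewer than $N^b$ codewords has $\mathcal F\ge\Phi(\mu)+2\varepsilon\ge\mathcal F^*+2\varepsilon$.

*Making the source finite.* Replace $X$ by its cell $X'$ in a fine finite partition of $\mathcal A$. Every encoder of $X'$ is an encoder of $X$ with the same value of $\mathcal L$. As the mesh tends to zero, $\theta_{X'}-\theta_X\to0$ uniformly. Hence $I(X';Y)\to I(X;Y)$. Also $\Phi(\mu)$ computed for $X'$ tends to its value for $X$, because $\mu$ has compact support in the interior of $\Delta$. For a fine enough partition, the gap in $\mathcal L$ therefore still exceeds $\varepsilon$.

Finally, for integer $\beta$ take $T=(1+|t|_1)^\beta$ and $\tau=1$. Then $w=1$, the negative term in (12) is absent, and the same source $X$ serves for every $N$. ∎

Theorems 2 and 8 together show that, for $\beta\ge4(m-2)^2$, the worst-case number of codewords needed for accuracy $\varepsilon$ is $(\log\frac1\varepsilon)^{m-2+o(1)}$.

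### Further work

The two bounds differ by a power of $\log\log(1/\varepsilon)$, and we have not estimated how the constants grow with $m$ and $\beta$. We also do not determine the exponent for $1<\beta<4(m-2)^2$. Some restriction on $\beta$ is necessary, since one codeword is optimal for $\beta\le1$. Applying Theorem 8 to a subset of the labels shows that the exponent is at least $\min(m-2,\lfloor\sqrt\beta/2\rfloor)$. It would be useful to know at which $\beta$ it first reaches $m-2$.

## References

[1] N. Tishby, F. C. Pereira and W. Bialek, The information bottleneck method, arXiv:physics/0004057 (2000).

[2] H. S. Witsenhausen and A. D. Wyner, A conditional entropy bound for a pair of discrete random variables, *IEEE Trans. Inform. Theory* 21 (1975), 493–501.

[3] E. Benger, S. Asoodeh and J. Chen, The cardinality bound on the information bottleneck representations is tight, *Proc. IEEE ISIT* (2023), 1478–1483.

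[4] D. Tang and J. Chen, On the cardinality of optimal representations in the binary-source information bottleneck, arXiv:2610.06627.

[5] C. Hirche and A. Winter, An alphabet-size bound for the information bottleneck function, *Proc. IEEE ISIT* (2020); arXiv:2611.30697.

[6] A. Kartowsky and I. Tal, Greedy-merge degrading has optimal power-law, arXiv:1703.04923.

[7] I. Tal, On the construction of polar codes for channels with moderate input alphabet sizes, arXiv:1506.08370.

[8] T.-H. Huang and A. El Gamal, A provably convergent information bottleneck solution via ADMM, arXiv:2102.04729.

[9] L. Chen, S. Wu, J. Ye, H. Wu, W. Zhang and H. Wu, Efficient and provably convergent computation of information bottleneck: a semi-relaxed approach, arXiv:2404.04862.

[10] R. Bruno and U. Vaccaro, The information bottleneck and the privacy funnel are NP-hard, arXiv:2610.22272.

[11] S. Ghosal and A. W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities, *Ann. Statist.* 29 (2001), 1233–1263.

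[12] Y. Ma, Y. Wu and P. Yang, On the best approximation by finite Gaussian mixtures, arXiv:2404.08913.

[13] K. Rose, A mapping approach to rate-distortion computation and analysis, *IEEE Trans. Inform. Theory* 40 (1994), 1939–1952.

[14] G. Binyamini and D. Novikov, Wilkie's conjecture for restricted elementary functions, arXiv:1605.04671.

[15] G. Binyamini, Point counting for foliations over number fields, arXiv:2009.00892.

[16] P. Harremoës and N. Tishby, The information bottleneck revisited or how to choose a good distortion measure, *Proc. IEEE ISIT* (2007).

[17] I. Csiszár, On an extremum problem of information theory, *Studia Sci. Math. Hungar.* 9 (1974), 57–71.

[18] B. G. Lindsay, The geometry of mixture likelihoods: a general theory, *Ann. Statist.* 11 (1983), 86–94.

[19] P. Lelong and L. Gruman, *Entire Functions of Several Complex Variables*, Springer, 1986.

[20] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

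[21] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, *J. Symbolic Comput.* 13 (1992), 255–299.
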